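\documentclass[pre,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}
\title{A short proof of chaos in temperature in the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a non-zero overlap $q$ between two copies of the Sherrington-Kirkpatrick
model at any two different temperatures has a positive free-energy cost. Near the
critical point we establish, from both sides, the ninth-order law
$\frac{12}{35}|q|^7(T_1-T_2)^2$ of Rizzo and Crisanti. The cost is bounded below by
the integral of a perfect square, and its coefficient is read off from four terms of
the Taylor series of $\tanh$.
\end{abstract}

\maketitle

\section{Introduction}

Take one sample of the Sherrington-Kirkpatrick (SK) model and equilibrate two copies
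of it at different temperatures. Do they resemble each other? Chaos in temperature is
the statement that they do not, and the strength of the effect is measured by the free
energy lost when a resemblance is imposed.

Let $H(\sigma)=\frac12\sigma\cdot J\sigma$ on $\{-1,1\}^N$, where $J$ is a GOE matrix
with off-diagonal variance $1/N$. Write $R(\sigma,\rho)=\sigma\cdot\rho/N$ and
$\|\sigma\|^2=R(\sigma,\sigma)$. At inverse temperature $\beta_j=1/T_j>0$ let
$Z_j=\sum_\sigma e^{\beta_jH(\sigma)}$, let $G_j$ be the Gibbs measure, and let
$F_j=\lim N^{-1}\E\log Z_j$. The cost of the overlap $q$ is
\[
\Delta F(q)=-\lim_{\eta\downarrow0}\limsup_{N\to\infty}\frac1N\,
\E\log G_1\otimes G_2\big(|R-q|\le\eta\big).
\]
(Our estimates hold equally with $\liminf$.) It is even in $q$. By Gaussian
concentration, Jensen's inequality and compactness, $\Delta F$ is positive on a closed
set $I$ if and only if $\E\,G_1\otimes G_2(R\in I)$ is exponentially small in $N$.

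\begin{theorem}
(a) If $\beta_1\ne\beta_2$, then $\Delta F(q)>0$ for every $q\neq0$. Thus for each
$\eta>0$ there is $c>0$ such that $\E\,G_1\otimes G_2(|R|\ge\eta)\le e^{-cN}$ for
large $N$.

(b) Let $T_j=1-\tau_j<1$ and $\tau=\max_j\tau_j$. There is a constant $C$ such that,
as $\tau\to0$ and uniformly in $|q|\le(1-C\tau)\min_j\tau_j$,
\[
\Delta F(q)=\Big[\frac{12}{35}(\tau_1-\tau_2)^2+o(\tau^2)\Big]|q|^7 .
\]
\end{theorem}

To leading order, the range in (b) extends to the self-overlap of the states of the
warmer system.

The replica treatment of two constrained copies goes back to \cite{FPV}. Rizzo
\cite{R} found no cost up to fifth order. Rizzo and Crisanti \cite{RC} then obtained
the formula in (b) by a computer-assisted expansion within a variational ansatz, which
they conjectured to be exact. Parisi and Rizzo \cite{PR} showed that the SK model is
exceptional in having so small a cost. Rigorous results for mixed $p$-spin models are
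due to Chen and Panchenko \cite{CP,C,P16}. For the SK model itself, Aronow and Lopatto
\cite{AL} recently proved that the overlap tends to zero at any two different
temperatures. Their proof comes at the end of a long analysis of the limiting overlap
array, and draws on the cavity laws and replica identities developed there. I know of
no earlier rigorous proof of the exponential bound in (a), or of (b).

Like \cite{AL}, we use the fact that the support of the Parisi measure is an interval
\cite{Z,L}. We need no information on the limiting Gibbs measures, and we solve no
two-system saddle-point equation. The main step is a rescaling of the two Parisi
equations, after which the two magnetization functions agree up to a term $Dy^5/5!$.
The variational bound then gives a cost proportional to $D^2q^7$. An argument at a
single temperature carries chaos from small $q$ to all $q$. The last subsection shows
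that the bound is attained near $T=1$; it is not needed for (a).

\section{The variational bound}

\subsection{One system}

Primes denote derivatives in $y$, and $W$ is a Brownian motion. For a distribution
function $\zeta$ on $[0,1]$, let
\[
\partial_tu_\zeta+\tfrac12\big(u_\zeta''+\beta\zeta u_\zeta'^2\big)=0,\qquad
u_\zeta(1,y)=\beta^{-1}\log2\cosh\beta y,\qquad
\mathcal P(\zeta)=\beta u_\zeta(0,0)-\frac{\beta^2}2\int_0^1t\zeta\,dt .
\]
The functional $\mathcal P$ is weakly continuous and $F=\min\mathcal P$ \cite{G,T06}.
Let $\alpha$ be the minimizer and $\mu$ its measure. Put $u=u_\alpha$,
$\gamma=\beta\alpha$, and
\[
dY=\gamma u'(t,Y)\,dt+dW,\quad Y_0=0,\qquad M_t=u'(t,Y_t),\qquad A_t=u''(t,Y_t),
\qquad\Gamma(t)=\E M_t^2 .
\]
We use the following known facts \cite{AC1,AC2}. The function $u$ is even and convex
in $y$, and $|u'|\le1$. Its $y$-derivatives of positive order are bounded, locally
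uniformly in $\beta$. One has $dM=A\,dW$ and $dA=-\gamma A^2dt+u'''dW$, and
$\Gamma(t)=t$ on the support of $\mu$. Finally, this support is an interval
$[0,q_\beta]$, with $q_\beta=0$ for $\beta\le1$ and $0<q_\beta<1$ for $\beta>1$
\cite[Theorem 1.1]{L}.

For $t<q_\beta$, differentiating $\Gamma(t)=t$ twice gives
\begin{equation}\label{marg}
\E A_t^2=1,\qquad \gamma(t)=\frac{\E\,u'''(t,Y_t)^2}{2\,\E A_t^3}.
\end{equation}
In particular $u''(0,0)=1$, $\E A_t^3\ge1$ and $\gamma=O(t)$. By It\^o's formula, the
mean of a polynomial in $u',u'',\dots$ along $Y$ has time derivative
$\E P_0+\gamma\,\E P_1$, where $P_0,P_1$ are again such polynomials. Hence, as in
\cite{AC1,L}, $\gamma$ and $u'$ are smooth for $0\le t<q_\beta$, and all their
derivatives are bounded locally uniformly in $\beta\ge1$.

\begin{lemma}\label{top}
$\Gamma(t)<t$ for $q_\beta<t\le1$.
\end{lemma}

\begin{proof}
By Girsanov's theorem, the law of $Y$ up to time $t$ has density
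$\exp[\gamma(t)u(t,W_t)-\int_{[0,t]}u(s,W_s)\,d\gamma(s)]$ with respect to Wiener
measure (this factorization is also used in \cite{L}). For $t\ge q_\beta$ we have
$\gamma=\beta$ and $e^{\beta u}=2e^{\beta^2(1-t)/2}\cosh\beta y$. Therefore
\[
\Gamma'(t)=\beta^2\E\sech^4\beta Y_t=Ce^{-\beta^2t/2}\,\E h(W_{t-q_\beta}),
\]
where $h$ is the convolution of $\sech^3\beta y$ with the law of $W_{q_\beta}$ weighted
by $\exp[-\int u\,d\gamma]$. Functions that are non-negative, even and non-increasing
in $|y|$ are closed under products and convolutions. Discretizing the weight shows that
$h$ is one of them. So $\Gamma'$ is strictly decreasing on $[q_\beta,1]$, and it starts
from $\min(1,\beta^2)$.
\end{proof}

\subsection{Two systems}

The Guerra-Talagrand bound \cite[Sec.~15.7]{Tbook}, \cite{P18} reads as follows. Let
$Q(t)$ be a Lipschitz path of symmetric $2\times2$ matrices with $\dot Q$ positive
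semidefinite, going from $0$ to
$\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)$. Let $x(t)\in[0,1]$ be
non-decreasing. Let $f$ solve
$-\partial_tf=\frac12\sum\dot Q_{ij}(\partial_i\partial_jf+x\,\partial_if\,\partial_jf)$
with final value $\sum_j\log2\cosh\beta_jy_j$. Then
\begin{equation}\label{GT}
F_1+F_2-\Delta F(q)\le f(0,0,0)-\frac12\int x\sum\beta_i\beta_jQ_{ij}\dot Q_{ij}\,dt .
\end{equation}

We need only one kind of path. Choose $s_1,s_2>0$ with $s_1s_2=1$, and $q>0$ with
$s_j^2q\le1$. Rescale the two systems by
\[
m_j(t,y)=\frac{u_j'(s_j^2t,s_jy)}{s_j},\qquad a_j(t)=\alpha_j(s_j^2t),\qquad
b_j=\beta_js_j^2,\qquad g_j=b_ja_j .
\]

\begin{lemma}\label{comp}
Let $x\ge0$ be non-decreasing on $[0,q]$ with $x(q)\le\min_ja_j(q)$, and put
$\mathcal L_t(m_1,m_2)=\sum_ja_jb_j^2m_j^2-x\,(b_1m_1+b_2m_2)^2$. Let
$\Psi(t,y)=\sum_j\beta_ju_j(s_j^2t,s_jy)$, and let $f$ solve
$\partial_tf+\frac12(f''+xf'^2)=0$ with $f(q,\cdot)=\Psi(q,\cdot)$. If
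$dX=\frac x2(f'+\Psi')(t,X)\,dt+dW$ and $X_0=0$, then
\begin{equation}\label{key}
\Delta F(q)\ge\frac12\int_0^q\Big[\E\,\mathcal L_t\big(m_1(t,X_t),m_2(t,X_t)\big)
-t\,\mathcal L_t(1,1)\Big]dt .
\end{equation}
\end{lemma}

\begin{proof}
In (\ref{GT}) take $Q_{ij}=s_is_jt$ for $t\le q$. Afterwards keep $Q_{12}=q$ and raise
the diagonal entries to $1$, at speeds such that $x=\alpha_j(Q_{jj})$ whenever $Q_{jj}$
moves. On this second stretch the solution is the sum of the two one-system solutions.
On the first stretch its restriction to the line $(s_1y,s_2y)$ is the function $f$ of
the statement. Subtracting (\ref{GT}) from the two Parisi formulas gives
\[
\Delta F(q)\ge(\Psi-f)(0,0)-\frac12\int_0^qt\,\mathcal L_t(1,1)\,dt .
\]
Now $\Psi'=\sum b_jm_j$ and
$\partial_t\Psi+\frac12\Psi''=-\frac12\sum a_jb_j^2m_j^2$. Thus $(\Psi-f)(t,X_t)$ has
drift $-\frac12\mathcal L_t(m_1,m_2)$, and it vanishes at $t=q$.
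\end{proof}

\section{The $\beta_1=\beta_2$ case}

\begin{lemma}\label{iso}
If $\beta_1=\beta_2=\beta$, then $\Delta F(q)>0$ for $q>q_\beta$.
\end{lemma}

\begin{proof}
Take $s_j=1$ and $x=\alpha/2+\theta\,1_{[q_\beta,q]}$. Then (\ref{key}) reads
$\Delta F\ge2\theta\beta^2\int_{q_\beta}^q[t-\E u'(t,X_t)^2]\,dt$. At $\theta=0$ we
have $f=\Psi$ and $X=Y$. By Lemma \ref{top} and continuity, the integral is positive
for small $\theta>0$.
\end{proof}

The next lemma says that the overlap with a fixed configuration has no bottleneck. The
idea of using interpolation to give every good configuration relatives at prescribed
overlaps is close to that of Sellke \cite{S}. For a related dynamical statement see
\cite{O}.

\begin{lemma}\label{gap}
Let $\beta>1$, $0<a<b$ and $\delta>0$, and write
$B_\rho=\{\sigma:R(\sigma,\rho)>b\}$. There is $c>0$ such that, for large $N$ and with
probability at least $1-e^{-cN}$, every $\rho\in\{-1,1\}^N$ with
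$G(R(\cdot,\rho)\in[a,b])\le e^{-\delta N}$ satisfies $G(B_\rho)\le e^{-cN}$.
\end{lemma}

\begin{proof}
Fix an integer $K>9/(b-a)^2$, and put $n=2K^2$. Cut $(0,q_\beta)$ into consecutive open
intervals $I_1,\dots,I_n$ of equal length, and put $p=\prod_i\mu(I_i)/(2i)>0$.

\emph{Step 1: a set that contains the bottlenecks.} For a small $\epsilon$, write
$H=\sqrt{1-\epsilon^2}\,H^0+\epsilon H^1$ with independent copies $H^0,H^1$. Let $G^0$
be the Gibbs measure of $\beta\sqrt{1-\epsilon^2}\,H^0$. Outside an event of
exponentially small probability, $|\log(G/G^0)|\le C\epsilon N$ with $C=C(\beta)$. By
Lemma \ref{iso} we may therefore assume that
\begin{equation}\label{good}
G^0\otimes G^0(R>q_\beta+1/K)\le e^{-\delta'N},
\end{equation}
where $\delta'>0$ does not depend on $\epsilon$.

Call $\rho$ thin if $G^0(R(\cdot,\rho)\in[a,b])\le e^{-\delta N/2}$. For small
$\epsilon$, every $\rho$ in the statement is thin. Start with $\Omega=\emptyset$. As
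long as some thin $\rho$ has $G^0(B_\rho\setminus\Omega)\ge e^{-2C\epsilon N}$, add
$B_\rho\setminus\Omega$ to $\Omega$ as a cell with label $\rho$. The final $\Omega$
depends only on $H^0$ and has at most $e^{2C\epsilon N}$ cells. Every thin $\rho$
satisfies $G(B_\rho)\le G(\Omega)+e^{-C\epsilon N}$. It remains to show that
$G(\Omega)$ is exponentially small when $\Omega\neq\emptyset$.

\emph{Step 2: interpolate $H^1$ only.} Take a finitely supported $\mu'$ on
$[0,q_\beta]$, close to $\mu$, with an atom at $0$ and with $\mu'(I_i)\ge\mu(I_i)/2$.
Let $(w_\omega)$ be its Ruelle cascade, with tree overlap $q(\omega,\omega')$. Let
$h_\omega\in\mathbb R^N$ have independent Gaussian coordinates with covariance
$q(\omega,\omega')$. For $s\in[0,1]$, let $\nu$ be the probability measure on pairs
$(\sigma,\omega)$, $\sigma\in\Omega$, with weights
\[
w_\omega\exp\beta\big[\sqrt{1-\epsilon^2}\,H^0(\sigma)+\epsilon\sqrt s\,H^1(\sigma)
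+\epsilon\sqrt{1-s}\;h_\omega\cdot\sigma\big].
\]
Let $N\varphi_\Omega(s)$ be the mean logarithm of their sum, given $H^0$. We use three
standard properties of cascades \cite{Pbook}. The tree overlap is ultrametric. The tree
overlaps of samples from $\nu$ have the same averaged law as those of samples from $w$.
This law satisfies the Ghirlanda-Guerra identities, with two-sample marginal $\mu'$.

Since $\Omega$ does not depend on $H^1$ or $h$, Guerra's computation \cite{G} applies:
\[
\frac{d\varphi_\Omega}{ds}=\epsilon^2\Theta-\frac{\beta^2\epsilon^2}4\mathcal R(s),
\qquad
\mathcal R(s)=\E\big[\big\langle(R(\sigma,\sigma')-q(\omega,\omega'))^2\big\rangle_\nu
\,\big|\,H^0\big].
\]
Here $\Theta$ depends only on $\beta$ and $\mu'$. Interpolating $H^0$ away in the same
manner on the whole cube gives
$\E\varphi_{\rm cube}(0)+\epsilon^2\Theta\le\mathcal P(\mu')$. Also
$\varphi_\Omega(0)\le\varphi_{\rm cube}(0)$. Step 3 shows that
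\[
\mathcal R(s)\ge c_0:=\frac p{2K^2(n+K)^2}
\]
for small $\epsilon$ and large $N$. Choose $\mu'$ with
$\mathcal P(\mu')\le F+\beta^2\epsilon^2c_0/8$. Gaussian concentration, in $H^0$ for
$\varphi_{\rm cube}(0)$, in $H^1$ for the sum over $\Omega$, and in $H$ for $Z$, then
gives $G(\Omega)\le\exp(-\beta^2\epsilon^2c_0N/16)$ outside an event of exponentially
small probability.

\emph{Step 3: the remainder is not small.} Given $w$, the variables
$\log\sum_\omega w_\omega e^{\beta\epsilon\sqrt{1-s}\,h_\omega\cdot\sigma}$ have a
common mean and are $O(\epsilon\sqrt N)$-Lipschitz in the Gaussians. Take a union bound
over $\sigma$, and recall that $G^0(\Omega)\ge e^{-2C\epsilon N}$. We find that the
$\sigma$-marginal of $\nu$ is at most $e^{O(\epsilon)N}G^0$, with probability $1-o(1)$.

Sample $(\sigma^i,\omega^i)$, $0\le i\le n$, from $\nu$, and let $\rho$ be the label of
the cell of $\sigma^0$. Then sample $\pi^1,\dots,\pi^K$ from $\nu$ conditioned on this
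cell and on $\omega=\omega^0$. The weight $\nu(\omega^0)$ is positive and its law does
not depend on $N$, and there are at most $e^{2C\epsilon N}$ cells. So the conditioning
event has mass at least $e^{-3C\epsilon N}$ with probability $1-o(1)$. By thinness and
(\ref{good}), for small $\epsilon$ and with probability $1-o(1)$,
\begin{equation}\label{three}
R(\sigma^i,\rho)\notin[a,b]\quad(i\ge1),\qquad R(\pi^l,\rho)>b,\qquad
R(\pi^l,\pi^{l'})\le q_\beta+1/K\quad(l\ne l').
\end{equation}
By the Ghirlanda-Guerra identities, with probability at least $p$ we have
$q(\omega^0,\omega^i)\in I_i$ for all $i\ge1$. Ultrametricity then gives
$q(\omega^i,\omega^j)\in I_i$ for $1\le i<j$.

Suppose that $\mathcal R(s)<c_0$. Each $(\pi^l,\omega^0)$ is a sample from $\nu$
independent of those with $i\ge1$. By Markov's inequality, with probability at least
$1-p/2$ all the overlaps $R(\sigma^i,\sigma^j)$ and $R(\sigma^i,\pi^l)$, $1\le i<j$ or
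$1\le i$ respectively, are within $1/K$ of the corresponding tree overlaps. Hence some
outcome has all these properties together with (\ref{three}).

Split $\sigma^1,\dots,\sigma^n$ into $K$ consecutive blocks of length $2K$. In block $l$
choose $K$ members whose overlaps with $\rho$ lie on the same side of $[a,b]$, and let
$\bar\sigma_l$ be their average. Let $\bar\sigma_{K+1}$ be the average of the $\pi$'s.
With $t_l=(l-1)q_\beta/K$ we have $\|\bar\sigma_l\|^2\le t_l+3/K$ and
$R(\bar\sigma_l,\bar\sigma_{l+1})\ge t_l-1/K$. It follows that
\[
\|\bar\sigma_1\|^2\le3/K,\qquad\|\bar\sigma_{l+1}-\bar\sigma_l\|^2\le9/K<(b-a)^2 .
\]
The sequence $R(\bar\sigma_l,\rho)$ thus starts below $b$, avoids $[a,b]$, moves by
steps smaller than $b-a$, and ends above $b$. This is impossible.
\end{proof}

\section{The $\beta_1\ne\beta_2$ case}

\subsection{Expansion at small overlap}

Let $\beta_1,\beta_2>1$. The function $v=u'''$ is odd, is negative for $y>0$ at $t=1$,
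and solves $\partial_tv+\frac12v''+\gamma u'v'+3\gamma u''v=0$. The maximum principle
and Hopf's lemma give $u''''(0,0)<0$. We can therefore fix $s_1,s_2$, with $s_1s_2=1$,
by requiring
\[
s_1^2u_1''''(0,0)=s_2^2u_2''''(0,0)=:-2\kappa .
\]
Put $t_*=\min_jq_{\beta_j}/s_j^2$. For $t<t_*$ both rescaled systems satisfy the same
equations,
\begin{equation}\label{resc}
\partial_tm_j+\tfrac12m_j''+g_jm_jm_j'=0,\qquad dY_j=g_jm_j\,dt+dW,\qquad
g_j=\frac{\E\,m_j''(t,Y_j)^2}{2\,\E\,m_j'(t,Y_j)^3}.
\end{equation}
They also have the same first terms: $m_j(0,y)=y-\kappa y^3/3+O(y^5)$ and
$g_j=2\kappa^2t+O(t^2)$. Put $d=m_1-m_2$, $\Delta g=g_1-g_2$ and $r=\sqrt t+|y|$. Let
$h_k(t,y)=y^k-\binom k2ty^{k-2}+\cdots$ be the Hermite polynomials. The variables
$h_k(t,W_t)$ are orthogonal, with second moments $k!\,t^k$. For random quantities,
$O(\cdot)$ is meant in every $L^p$.

\begin{lemma}\label{taylor}
Suppose that $d(0,y)=Dy^k/k!+O(y^{k+2})$ with $k\ge5$ odd; $D$ may vanish. Let
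$\varepsilon$ bound $d$, $\Delta g$ and their derivatives up to order $k+2$ for
$t<t_*$. Then
\[
d=\frac{Dh_k}{k!}+O(\varepsilon r^{k+2}),\qquad
d'=\frac{Dh_{k-1}}{(k-1)!}+O(\varepsilon r^{k+1}),\qquad
\Delta g=O(\varepsilon t^{(k+1)/2}),
\]
with constants depending only on $k$.
\end{lemma}

\begin{proof}
By Taylor's theorem it is enough to identify the Taylor coefficients at the origin.
Give $t$ weight $2$ and $y$ weight $1$. Only odd weights occur in $d$. Let $n\le k$ be
the largest odd integer with $d=O(r^n)$; we have $n\ge3$. Drive $Y_1,Y_2$ by the same
$W$. Gronwall's lemma gives $Y_1-Y_2=O(t\sup_{[0,t]}|\Delta g|+t^{2+n/2})$. In the
formula for $g_j$ the numerators are $O(t)$, while the denominators are at least $2$
and differ by $O(t^{(n-1)/2}+\|Y_1-Y_2\|_{L^2})$. Hence
\begin{equation}\label{dg}
|\Delta g(t)|\le\big|\E\,[d''(m_1''+m_2'')](t,Y_1)\big|
+O\big(t^{(n+1)/2}+t\sup\nolimits_{[0,t]}|\Delta g|\big).
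\end{equation}
Since $d''=O(r^{n-2})$ and $m_j''=O(r)$, we obtain $\Delta g=O(t^{(n-1)/2})$. Therefore
\[
\partial_td+\tfrac12d''=-g_1(m_1d'+m_2'd)-\Delta g\,m_2m_2'=O(r^n).
\]
The part of $d$ of weight $n$ thus solves the backward heat equation, so it is
$\partial_y^nd(0,0)\,h_n/n!$. If $n<k$ this vanishes, against the choice of $n$. So
$n=k$, and $d$ has the stated form.

Finally, $m_j''=-2\kappa y+O(r^3)$ and $Y_1=W+O(t^2)$, and $h_{k-2}$ is orthogonal to
$h_1$ because $k\ge5$. The expectation in (\ref{dg}) is therefore $O(t^{(k+1)/2})$, and
so is $\Delta g$.
\end{proof}

Now apply Lemma \ref{comp} with $1/x=1/a_1+1/a_2$. This is the choice suggested by
H\"older's inequality; at equal temperatures it is the halving of $x$ in \cite{FPV}. It
turns $\mathcal L_t$ into a square:
\[
\mathcal L_t(m_1,m_2)=\frac{(g_1m_1-g_2m_2)^2}{a_1+a_2}
=\frac{(g_1d+\Delta g\,m_2)^2}{a_1+a_2}.
\]
Since $x=O(t)$ and $|f'|\le\sup|\Psi'|$, we have $X_t=W_t+O(t^2)$. Along $X$, then,
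$m_2=W_t+O(t^{3/2})$ and $d=Dh_k(t,W_t)/k!+O(\varepsilon t^{1+k/2})$. Orthogonality
gives $\E[d\,m_2]=O(\varepsilon t^{(k+3)/2})$, and so
\[
\E(g_1d+\Delta g\,m_2)^2-t\,\Delta g^2
=g_1^2\,\E d^2+2g_1\Delta g\,\E[d\,m_2]+\Delta g^2(\E m_2^2-t)
=\frac{4\kappa^4D^2}{k!}\,t^{k+2}+O(\varepsilon^2t^{k+3}).
\]
Dividing by $2(a_1+a_2)=4\kappa^2(b_1^{-1}+b_2^{-1})\,t\,(1+O(t))$ and integrating, we
obtain for small $q>0$
\begin{equation}\label{low}
\Delta F(q)\ge\frac{\kappa^2b_1b_2}{b_1+b_2}\,\frac{D^2q^{k+2}}{(k+2)\,k!}
-O(\varepsilon^2q^{k+3}).
\end{equation}

\subsection{Chaos at every overlap}

We prove (a), first for $\beta_1,\beta_2>1$. The function $d(0,\cdot)$ is not
identically zero, by a comparison of tails as in \cite{P16}. Indeed,
$m_j(0,y)\to1/s_j$ as $y\to\infty$, so $d(0,\cdot)\equiv0$ would force $s_1=s_2=1$. But
$u'(0,y)=\E\tanh\beta(y+W_1+\xi)$ with a random drift term $|\xi|\le\beta$. Thus
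$1-u'(0,y)\asymp e^{-2\beta y}$, which determines $\beta$.

Moreover $u'(0,\cdot)$ is real analytic. To see this, let $P_t$ be the heat semigroup
and write
\[
u'(t)=P_{t_0-t}u'(t_0)+\frac12\int_t^{t_0}\gamma(s)\,\partial_yP_{s-t}\big(u'(s)^2\big)\,ds .
\]
By shifting the contour, $P_t$ and $\partial_yP_t$ widen a strip of bounded holomorphy
by $\sqrt t$, with norms at most $\sqrt e$ and $C/\sqrt t$. For small $t_0$ the right
side is thus a contraction on the functions that are holomorphic and bounded by $4$ on
$|\mathrm{Im}\,y|<\sqrt{t_0-t}$. Its fixed point is $u'$, because bounded solutions on
the real line are unique.

So Lemma \ref{taylor} applies with some $k\ge5$ and $D\neq0$, and (\ref{low}) gives
$\Delta F(q)>0$ for all small $q>0$. Given $\eta$, we can then choose $0<a<b<\eta$ and
$\delta>0$ with $\E\,G_1\otimes G_2(R\in[a,b])\le e^{-2\delta N}$. The configurations
$\rho$ with $G_1(R(\cdot,\rho)\in[a,b])>e^{-\delta N}$ have mean $G_2$-mass at most
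$e^{-\delta N}$. Lemma \ref{gap} applies to all the others. Hence
$\E\,G_1\otimes G_2(R>b)$ is exponentially small, and negative overlaps follow by
symmetry.

If instead $\beta_1\le1$, say, note that two samples from $G_1(\cdot\,|B_\rho)$ have
mean overlap at least $b^2$. Therefore
$\frac{b^2}2G_1(B_\rho)^2\le G_1\otimes G_1(R\ge b^2/2)$ for every $\rho$ and $b>0$.
The right side has exponentially small mean by Lemma \ref{iso}. This proves (a).

\subsection{The coefficient $12/35$}

Consider one system with $\beta=1/(1-\tau)$. The equation for $A$ and (\ref{marg}) give
$1=\beta(1-q_\beta)+\int_0^{q_\beta}\gamma\,dt$, that is,
$\int_0^{q_\beta}(1-\alpha)\,dt=\tau$. As $\alpha\le Ct$ on $[0,q_\beta)$, it follows
that $q_\beta=\tau+O(\tau^2)$. At time $q_\beta$ we have $u'=\tanh\beta y$, where
\[
\tanh y=y-2\,\frac{y^3}{3!}+16\,\frac{y^5}{5!}-272\,\frac{y^7}{7!}+\cdots .
\]
On $[0,q_\beta)$ the nonlinear term of the Parisi equation contributes only
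$O(\tau^2)$. Thus, up to $O(\tau^2)$,
\[
\partial_y^4u(0,0)=-2\beta^3+\tfrac\tau2\cdot16=-2+2\tau,\qquad
\partial_y^6u(0,0)=16\beta^5-\tfrac\tau2\cdot272=16-56\tau .
\]

Return to two systems. Now $s_j$, $b_j$ and $\kappa$ are $1+O(\tau)$, and
$t_*=(1+O(\tau))\min_j\tau_j$. Also
\[
\partial_y^5m_j(0,0)=4\kappa^2\frac{\partial_y^6u_j(0,0)}{(\partial_y^4u_j(0,0))^2}
=\kappa^2\big(16-24\tau_j+O(\tau^2)\big).
\]
So Lemma \ref{taylor} applies with $k=5$ and
\begin{equation}\label{D}
D=-24(\tau_1-\tau_2)+O(\tau^2).
\end{equation}
We may take $\varepsilon=O(\tau)$. Indeed, every derivative of $m_j$ or $g_j$ changes by
$O(\tau)$ on $[0,t_*)$. At $t=0$, by (\ref{resc}), it is a universal polynomial in the
$y$-derivatives of $m_j(0,\cdot)$ at $y$ and at $0$. These are uniformly within
$O(\tau)$ of the derivatives of $\tanh$. Since
\[
\frac12\cdot\frac{24^2}{7\cdot5!}=\frac{12}{35},
\]
the bound (\ref{low}) is the lower bound in (b), with error $O(\tau^3q^7)$.

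\subsection{The matching bound}

It remains to exhibit pairs of configurations that pay no more than this. We construct
two correlated magnetization vectors by the incremental algorithm of Montanari
\cite{M}, which follows an idea of Subag \cite{Su}. We then count the configurations
around them with the generalized TAP free energy \cite{CPS}. Call a list of limiting
properties of vectors $z^1,z^2\in\mathbb R^N$ \emph{attainable} if, for any tolerance,
vectors depending on $J$ and on auxiliary randomness have them within that tolerance
with probability tending to one.

\begin{lemma}\label{amp}
Let $W$ be a planar Brownian motion and $S(t)$ a continuous deterministic $2\times2$
matrix. Let $U_t$ be a progressive $2\times2$ matrix with $\E U_tU_t^{\sf T}=I$. Put
$\mathsf M=\int_0^{\bar t}SU\,dW$ and $\mathsf X=\int_0^{\bar t}S\,dW$. It is attainable
that the empirical law of $(z^1_i,z^2_i)$ is the law of $\mathsf M$, in quadratic
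Wasserstein distance, and that $H(z^j)/N=\E\,\mathsf M_j\mathsf X_j$.
\end{lemma}

\begin{proof}
We use the following case of state evolution \cite{BM,JM,M}. Let $\xi_0,\xi_1,\dots$ be
independent standard Gaussian vectors in $\mathbb R^2$. Let
$v_k(\xi_0,\dots,\xi_k)\in\mathbb R^2$ be Lipschitz, with
$\E v_kv_l^{\sf T}=\delta_{kl}I$. Start from an independent Gaussian $N\times2$ matrix
$\boldsymbol\xi_0$, apply the $v_k$ row by row, and set
\[
\boldsymbol\xi_{k+1}=J\mathbf v_k-\sum_{l=1}^k\mathbf v_{l-1}\,\E[\xi_lv_k^{\sf T}].
\]
Then the empirical law of the rows of $(\boldsymbol\xi_0,\dots,\boldsymbol\xi_n)$
converges in probability to that of $(\xi_0,\dots,\xi_n)$, in quadratic Wasserstein
distance. For $z=\sum\mathbf v_kc_k$ with $c_k\in\mathbb R^2$, the two terms of
$J\mathbf v_k$ contribute equally to $z\cdot Jz$. This gives
\[
H(z)/N\to\E\Big[\Big(\sum c_k\cdot v_k\Big)\Big(\sum c_k\cdot\xi_{k+1}\Big)\Big].
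\]
Take the $\xi_k$ to be the normalized increments of $W$ on a fine grid of mesh $h$.
Approximate $U$ in $L^2(dt\,d\mathbb P)$ by bounded Lipschitz steps
$U_k(\xi_0,\dots,\xi_{k-1})$, renormalized so that $\E U_kU_k^{\sf T}=I$. Put
$v_k=U_k\tilde\xi_k$, where $\tilde\xi_k$ is $\xi_k$ with its coordinates truncated
symmetrically at a high level and rescaled to variance one. For $z^j$ let $c_k$ be the
$j$th row of $\sqrt h\,S(kh)$. The two sums above then approach $\mathsf M_j$ and
$\mathsf X_j$ in $L^2$.
\end{proof}

\begin{lemma}\label{tap}
Let $t_j\le q_{\beta_j}$. Suppose it is attainable that $z^j\in[-1,1]^N$ has as
empirical law that of $M_{t_j}$ at $\beta_j$, that $R(z^1,z^2)=q$, and that
$H(z^j)/N\ge\E[M_{t_j}W_{t_j}]-\ell_j$. Then
$\Delta F(q)\le\beta_1\ell_1+\beta_2\ell_2$.
\end{lemma}

\begin{proof}
For a law $\lambda$ on $[-1,1]$ with second moment $t$, put
\[
\mathrm{TAP}(\lambda)=\inf_\zeta\Big\{\beta\int\inf_y\big[u_\zeta(t,y)-my\big]\,\lambda(dm)
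-\frac{\beta^2}2\int_t^1s\zeta\,ds\Big\}.
\]
Let $\Sigma(z)$ be the sum of $\exp\beta\sum_iH(\sigma^i)$ over the $n$-tuples for which
all $R(\sigma^i,z)$ and all $R(\sigma^i,\sigma^l)$, $i\ne l$, are within $\delta$ of
$\|z\|^2$. Chen, Panchenko and Subag \cite{CPS} prove that $\mathrm{TAP}$ is weakly
continuous. Their Theorem 1 states that $(nN)^{-1}\log\Sigma(z)$ is as close as we wish
to $\beta H(z)/N+\mathrm{TAP}(\lambda_z)$, where $\lambda_z$ is the empirical law of
$z$. This holds for small $\delta$ and large $n$, simultaneously for all
$z\in[-1,1]^N$, with probability tending to one.

Let $\lambda$ be the law of $M_t$, with $t\le q_\beta$. Put
$\tilde Y_s=y+\beta\int_t^s\zeta M+W_s-W_t$, and write $\E_t$ for expectation given the
past at time $t$. It\^o's formula gives
$u_\zeta(t,y)\ge\E_t[u(1,\tilde Y_1)-\frac\beta2\int_t^1\zeta M^2]$, with equality for
$\zeta=\alpha$, $y=Y_t$. Convexity gives
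$u(1,\tilde Y_1)\ge u(1,Y_1)+M_1(\tilde Y_1-Y_1)$. Together they yield
\[
u_\zeta(t,y)-M_ty\ge u(t,Y_t)-M_tY_t+\frac\beta2\int_t^1(\zeta-\alpha)\,\E_tM_s^2\,ds .
\]
By Lemma \ref{top}, $(\zeta-\alpha)(\Gamma(s)-s)\ge0$ for all $s$. Also
$\E[u(t,Y_t)-M_tY_t]=u(0,0)-\frac12\int_0^ts\gamma\,ds-\E[M_tW_t]$. Hence
$\mathrm{TAP}(\lambda)\ge F-\beta\,\E[M_tW_t]$.

For a tuple counted in $\Sigma(z)$ the vectors $\sigma^i-z$ are nearly orthogonal, so
$n^{-1}\sum_iR(\sigma^i-z,v)^2\le4/n+3\delta$ whenever $\|v\|\le1$. Fix $\eta,\theta>0$,
and take tuples $(\sigma^i)$ and $(\rho^l)$ counted in $\Sigma_1(z^1)$ and
$\Sigma_2(z^2)$. For large $n$ and small $\delta$ and tolerance, all but a fraction
$\theta$ of the pairs have $|R(\sigma^i,\rho^l)-q|\le\eta$. Some cyclic shift therefore
matches the two tuples with at most $\theta n$ exceptional pairs. Summing over the shift
and the set of exceptions gives
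\[
\Sigma_1(z^1)\,\Sigma_2(z^2)\le n2^n(Z_1Z_2)^n\,
\big[G_1\otimes G_2(|R-q|\le\eta)\big]^{(1-\theta)n}.
\]
Take logarithms, use concentration, and let $\theta\to0$.
\end{proof}

Fix $\eta\in(0,1)$; the constants below may depend on it. Let $q>0$ be in the range of
(b), with $C$ so large that $(1+\tau)q<t_*$. For $t\le(1+\tau)q$ and small $\tau$, put
\[
K=12(\tau_1-\tau_2)^2+\eta\tau^2,\qquad L=(1+\eta)q,\qquad
w(t)=\frac{Kt^5}{5(L^2-t^2)},\qquad\psi=\sqrt{\dot w}=O(\tau t).
\]
The function $w$ is chosen so that $(L^2-t^2)\psi^2=Kt^4+2tw$. Drive the diffusions
$Y_1,Y_2$ of (\ref{resc}) by the Brownian motions
$dV_{1,2}=(\cos\frac\psi2,\pm\sin\frac\psi2)\cdot dW$. Put $\mathsf M_j=m_j(t,Y_j)$ and
$A_j=m_j'(t,Y_j)\ge0$, so that $d\mathsf M_j=A_jdV_j$ and $\E A_j^2=1$. Define
$\phi\in[\psi,\pi/2]$ by
\[
\cos\phi=\cos\psi\;\E[A_1A_2].
\]

We first estimate $\phi-\psi$. We have $V_1-V_2=O(\tau t^{3/2})$ and $Y_j=V_j+O(t^2)$.
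Gronwall's lemma and Lemma \ref{taylor} give $Y_1-Y_2=V_1-V_2+O(\tau t^{7/2})$. Since
$m_2''=-2y+O(\tau r)+O(r^3)$ and $t=O(\tau)$,
\[
A_1-A_2=d'(t,Y_1)+m_2'(t,Y_1)-m_2'(t,Y_2)
=\frac D{24}\,h_4(t,V_1)-(V_1^2-V_2^2)+O(\tau^2t^2).
\]
The two main terms are orthogonal. As $V_1-V_2$ and $V_1+V_2$ are independent,
$\E(V_1^2-V_2^2)^2\le4tw$. By (\ref{D}), for small $\tau$,
\[
1-\E[A_1A_2]=\tfrac12\E(A_1-A_2)^2\le\frac{D^2}{48}t^4+2tw+O(\tau^3t^4)
\le(L^2-t^2)\psi^2 .
\]
Since $(\phi-\psi)\sin\psi\le\cos\psi-\cos\phi$, it follows that
$\phi-\psi\le(1+o(1))(L^2-t^2)\psi$. In particular $\phi=O(\tau^2)$, so there is
$\bar t\le(1+\tau)q$ with
$\E[\mathsf M_1\mathsf M_2](\bar t)=\int_0^{\bar t}\cos\phi\,dt=q$.

Let $S$ have rows $(\cos\frac\phi2,\pm\sin\frac\phi2)$; it is invertible for $t>0$.
Write $d\mathsf M=SU\,dW$. The definition of $\phi$ says exactly that
$\E UU^{\sf T}=I$. Apply Lemma \ref{amp}, multiply $z^j$ by $s_j$, and clip its
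coordinates to $[-1,1]$. The clipping changes the energies arbitrarily little, because
$|s_j\mathsf M_j|\le1$ and the norm of $J$ is bounded with probability tending to one.
We obtain the hypotheses of Lemma \ref{tap}, with $t_j=s_j^2\bar t$ and
\[
\ell_j=s_j^2\,\E\big[\mathsf M_j(V_j-\mathsf X_j)\big]
=s_j^2\int_0^{\bar t}\Big(1-\cos\frac{\phi-\psi}2\Big)\E A_j\,dt
\le\frac{s_j^2}8\int_0^{\bar t}(\phi-\psi)^2dt .
\]
Since $b_1+b_2=2+O(\tau)$, an integration by parts gives
\[
\Delta F(q)\le\frac{1+o(1)}4\int_0^L(L^2-t^2)^2\,\dot w\,dt
=(1+o(1))\int_0^L\frac{Kt^6}5\,dt=(1+o(1))\frac{KL^7}{35}.
\]
As $\eta$ is arbitrary, this is the upper bound in (b). The theorem is proved.

\section{Conclusions}

Chaos in temperature holds in the SK model with an extensive cost, at every pair of
different temperatures and every non-zero overlap. Near the critical point the estimate
of \cite{RC} is exact to leading order.

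The proof also shows why the effect is so weak. Marginal stability fixes the linear term
of the magnetization function, and a change of scale removes the difference between the
cubic terms. The two temperatures are first told apart by the fifth Hermite polynomial.
Its variance $t^5$, weighted by $x\propto t$ and integrated up to $q$, gives the power
$q^7$. Beyond the self-overlap of the warmer system we have shown only that the cost is
positive; its order there, expected in \cite{RC} to be the third, is not determined by
our argument.

\begin{thebibliography}{99}
\bibitem{FPV} S. Franz, G. Parisi and M. A. Virasoro, J. Phys. I France {\bf 2}, 1869 (1992).
\bibitem{R} T. Rizzo, \emph{Against chaos in temperature in mean-field spin-glass models},
cond-mat/0103375.
\bibitem{RC} T. Rizzo and A. Crisanti, \emph{Chaos in temperature in the
Sherrington-Kirkpatrick model}, Phys. Rev. Lett. {\bf 90}, 137201 (2003); cond-mat/0209333.
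\bibitem{PR} G. Parisi and T. Rizzo, \emph{Chaos in temperature in diluted mean-field
spin-glasses}, arXiv:1002.1369.
\bibitem{CP} W.-K. Chen and D. Panchenko, \emph{An approach to chaos in some mixed $p$-spin
models}, arXiv:1201.2198.
\bibitem{C} W.-K. Chen, \emph{Chaos in the mixed even-spin models}, arXiv:1211.7354.
\bibitem{P16} D. Panchenko, \emph{Chaos in temperature in generic $2p$-spin models},
arXiv:1502.03801.
\bibitem{AL} P. M. Aronow and P. Lopatto, \emph{Overlap structure of mixed even $p$-spin
models}, arXiv:2609.17442.
\bibitem{Z} Y. Zhou, \emph{Existence of full replica symmetry breaking for the
Sherrington-Kirkpatrick model at low temperature}, arXiv:2504.00269.
\bibitem{L} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington-Kirkpatrick
model}, arXiv:2607.11756.
\bibitem{G} F. Guerra, Commun. Math. Phys. {\bf 233}, 1 (2003).
\bibitem{T06} M. Talagrand, Ann. of Math. {\bf 163}, 221 (2006).
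\bibitem{AC1} A. Auffinger and W.-K. Chen, Probab. Theory Relat. Fields {\bf 161}, 817 (2015).
\bibitem{AC2} A. Auffinger and W.-K. Chen, Commun. Math. Phys. {\bf 335}, 1429 (2015).
\bibitem{Tbook} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Vol.~II
(Springer, 2011).
\bibitem{P18} D. Panchenko, \emph{Free energy in the mixed $p$-spin models with vector spins},
Ann. Probab. {\bf 46}, 865 (2018).
\bibitem{S} M. Sellke, \emph{On marginal stability in low temperature spherical spin glasses},
arXiv:2409.15728.
\bibitem{O} OpenAI, \emph{A typical-start upper bound for low-temperature SK Glauber dynamics},
preprint (2026), github.com/openai/math.
\bibitem{Pbook} D. Panchenko, \emph{The Sherrington-Kirkpatrick Model} (Springer, 2013),
Chapters 2--4.
\bibitem{M} A. Montanari, \emph{Optimization of the Sherrington-Kirkpatrick Hamiltonian},
Proc. FOCS 2019, p.~1417.
\bibitem{Su} E. Subag, \emph{Following the ground-states of full-RSB spherical spin glasses},
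arXiv:1812.04588.
\bibitem{CPS} W.-K. Chen, D. Panchenko and E. Subag, \emph{The generalized TAP free energy},
Commun. Pure Appl. Math. {\bf 76}, 1329 (2023); arXiv:1812.05066.
\bibitem{BM} M. Bayati and A. Montanari, IEEE Trans. Inf. Theory {\bf 57}, 764 (2011).
\bibitem{JM} A. Javanmard and A. Montanari, Inf. Inference {\bf 2}, 115 (2013).
\end{thebibliography}

\end{document}
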